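# An Exactly Optimal Adaptive Symplectic Proximal Point Algorithm: Sharp Bounds for Every Weighted Sum of Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated proximal point algorithms come with two kinds of estimates: a bound on the last residual $\|a_N\|^2$, and a bound on a weighted sum such as $\sum_k k\|a_k\|^2$. The optimal constant is known for the first kind. We determine it for every weighted sum. Let $R$ be the initial distance to the solution set. Some deterministic or randomized method guarantees $\sum_k w_k\|a_k\|^2\le R^2$ for all maximally monotone operators if and only if the recursion $\tau_1=1$, $\tau_{k+1}=1+\sqrt{\tau_k^2-w_k}$ stays real. Every such guarantee is attained by an adaptive symplectic proximal point algorithm. In particular, both leading constants in the main theorem of Zhang improve by a factor of at least four, and no coefficient of the resulting inequality can be increased. With the same parameters, the algorithm has an $o(1/k^2)$ rate without additional conditions and converges linearly on strongly monotone problems. We also show that no deterministic method can improve the rate $o(1/k^2)$.

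## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $A:\mathcal H\to2^{\mathcal H}$ be maximally monotone. We study the problem
$$\text{find }x^*\in\mathrm{zero}(A):=\{x\mid 0\in A(x)\},\tag{1.1}$$
which is always assumed to have a solution. For a starting point $x_0$ we write $R=\operatorname{dist}(x_0,\mathrm{zero}(A))$.

The operator is accessed through its resolvent $J_A=(I+A)^{-1}$. At iteration $k\ge1$, a *method* chooses a point $\tilde x_k$ as a function of $x_0,\dots,x_{k-1}$ and obtains
$$x_k=J_A(\tilde x_k),\qquad a_k=\tilde x_k-x_k\in A(x_k).$$
A *randomized* method may also use a random seed, and its choices are assumed measurable. Progress is measured by the residuals $\|a_k\|$. The proximal point algorithm (PPA) takes $\tilde x_k=x_{k-1}$, and its worst-case value of $\|a_k\|^2$ has order $R^2/k$ [8].

One way to accelerate PPA is Halpern iteration. Kim [12] and Lieder [14] obtained $\|a_N\|^2\le R^2/N^2$, and Park and Ryu [16] proved that no deterministic method does better. Yoon, Ryu and Grimmer [20] described all fixed-step methods that attain this value. Adaptive anchoring parameters were introduced in [9, 18].

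A second group of methods comes from differential equations. It includes Fast-KM [4], its generalization [2], and the symplectic PPA (SPPA) [21]. Besides an $O(1/k^2)$ bound, these methods satisfy $\sum_k k\|a_k\|^2<\infty$ and $\|a_k\|^2=o(1/k^2)$.

Zhang [22] recently proposed an adaptive SPPA (ASPPA), with parameters $r>1$, $c\in(0,r-1)$, $\alpha\in[0,1)$ and an adaptive sequence $\varphi_k\ge k$. His main theorem [22, Theorem 3.3] and its proof give the guarantees
$$\|a_k\|^2\le\frac{r^2(r-1)^2R^2}{c[(r-1-c)k^2+r(r-1)k]},\qquad \sum_{k\ge1}k\|a_{k+1}\|^2\le\frac{r^2(r-1)R^2}{2\alpha c(r-1-c)},\tag{1.2}$$
the second for $\alpha>0$. He also proves linear convergence for strongly monotone $A$, and obtains the $o(1/k^2)$ rate under an extra summability assumption on the iterates.

### 1.1. Motivations and Contributions

Since $c(r-1-c)\le(r-1)^2/4$, the leading constants in (1.2) are at least $4r^2$ and $2r^2/(r-1)\ge8$. The lower bound of [16] concerns one prescribed iteration. It does not determine the best constant for the sum, nor how slowly the residuals can decay on one fixed problem. To our knowledge, both questions have been open. We answer them as follows.

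- **A sharp form of (1.2).** For every $r>1$, Algorithm 1 satisfies
$$(N+r-1)^2\|a_N\|^2+(r-1)\sum_{k=1}^{N-1}(2k+r-1)\|a_k\|^2\le r^2R^2\qquad(N\ge1).\tag{1.3}$$
For every $N$, increasing any coefficient on the left gives an inequality that no method can guarantee. The case $r=2$ yields $\sum_kk\|a_k\|^2\le2R^2$, and the constant $2$ is optimal.
- **All weights.** We characterize the weights for which $\sum_kw_k\|a_k\|^2\le R^2$ is attainable (Theorem 4.4). More generally, we find the exact minimax value of every continuous, nondecreasing, quasiconcave function of $(\|a_1\|^2,\dots,\|a_N\|^2)$ (Theorem 4.5). Randomization does not change these values. The value $R^2/N^2$ of [12, 14, 16] is the case of a single nonzero weight.
- **The exact decay threshold.** A positive nonincreasing sequence $\rho_k$ can be forced on every deterministic method, as a lower bound for $\|a_k\|$ at all iterations, if and only if $\sum_kk\rho_k^2<\infty$ (Corollary 4.7).
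- **Asymptotic rates.** With the parameters giving (1.3), Algorithm 1 has an $o(1/k^2)$ rate and weakly convergent iterates. It converges linearly under strong monotonicity without knowing the modulus. In Appendix A we also remove the extra summability assumption for ASPPA itself.

Several ingredients are borrowed. The quotient $\psi_k$ below is the adaptive Halpern parameter of [9, 18]. The moving anchor follows [21, 22], and we update it by a relaxed version of the projection step of Solodov and Svaiter [17].

Our hard operators extend that of [16], whose intermediate residuals were bounded for polynomial methods in [11]. They are related to the construction of matrices with prescribed GMRES residuals [6, 7]; what we need in addition is the exact value of $R$ for a prescribed residual curve. We use the resisting oracle of [15] and the random rotation technique of [5, 19].

## 2. An Optimal Adaptive Symplectic Proximal Point Algorithm

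The parameters are numbers $\lambda_k\in[0,1]$, $k\ge1$. They determine
$$\tau_1=1,\qquad\tau_{k+1}=(1-\lambda_k)\tau_k+1.\tag{2.1}$$

> **Algorithm 1.**
>
> **Initialize:** $x_0$, $z_0=x_0$, $a_0=0$, $\varphi_0=0$.
>
> **For** $k=0,1,\dots$
>
> 1. $\varepsilon_k=\frac12\min\{1,\ \varphi_k+1-\tau_{k+1}\}$ and $t_k=\dfrac{\varphi_k-\varepsilon_k}{1-\varepsilon_k}$.
> 2. $\tilde x_{k+1}=\dfrac{t_k}{t_k+1}\big(x_k-(1-2\varepsilon_k)a_k\big)+\dfrac1{t_k+1}z_k$.
> 3. $x_{k+1}=J_A(\tilde x_{k+1})$ and $a_{k+1}=\tilde x_{k+1}-x_{k+1}$. If $a_{k+1}=0$, stop.
> 4. $\psi_{k+1}=\langle a_{k+1},z_k-x_{k+1}\rangle/\|a_{k+1}\|^2$.
> 5. $\varphi_{k+1}=(1-\lambda_{k+1})\psi_{k+1}$ and $z_{k+1}=z_k-\lambda_{k+1}\psi_{k+1}a_{k+1}$.

If the algorithm stops, it has found a solution. We then repeat that point, so all later residuals vanish. In proofs of asymptotic statements we may therefore assume that it does not stop.

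The parameter $\varepsilon_k$ interpolates between a reflected step ($\varepsilon_k=0$) and the step of SPPA ($\varepsilon_k=\frac12$). It is needed only for Theorem 3.5.

## 3. Convergence Results of Algorithm 1

### 3.1. Well-definedness of Algorithm 1

Put
$$v_k=\tilde x_{k+1}-x_k,\qquad D_k=\langle a_{k+1}-a_k,x_{k+1}-x_k\rangle+\varepsilon_k\|a_{k+1}-a_k\|^2 .$$

**Lemma 3.1.** *At every iteration, $\varepsilon_k\in[0,\frac12]$, $t_k\ge\tau_{k+1}-1\ge0$, and*
$$\langle a_k,v_k\rangle=\varepsilon_k\|a_k\|^2.\tag{3.1}$$
*If $a_{k+1}\ne0$, then*
$$\psi_{k+1}=\varphi_k+1-\varepsilon_k+\frac{t_kD_k}{\|a_{k+1}\|^2}\ \ge\ \tau_{k+1}.\tag{3.2}$$

*Proof.* We use induction, with the hypothesis
$$\varphi_k\ge\tau_{k+1}-1,\qquad\langle a_k,z_k-x_k\rangle=\varphi_k\|a_k\|^2.\tag{3.3}$$
It holds for $k=0$. Its first part gives $\varepsilon_k\in[0,\frac12]$ and $t_k\ge\varphi_k-\varepsilon_k\ge\tau_{k+1}-1\ge 0$.

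Line 2 of the algorithm can be written as
$$(t_k+1)v_k=z_k-x_k-t_k(1-2\varepsilon_k)a_k.\tag{3.4}$$
Since $\varphi_k=(1-\varepsilon_k)t_k+\varepsilon_k$, we have $\varphi_k-t_k(1-2\varepsilon_k)=\varepsilon_k(t_k+1)$. Taking the inner product of (3.4) with $a_k$ therefore proves (3.1).

Next, $x_{k+1}-x_k=v_k-a_{k+1}$. By (3.4),
$$\langle a_{k+1},z_k-x_{k+1}\rangle=\|a_{k+1}\|^2+t_k\langle a_{k+1},v_k+(1-2\varepsilon_k)a_k\rangle .$$
Expanding $D_k$ and using (3.1), we get
$$D_k=\langle a_{k+1},v_k+(1-2\varepsilon_k)a_k\rangle-(1-\varepsilon_k)\|a_{k+1}\|^2 .$$
These two identities give the equality in (3.2). The inequality follows because $t_0=0$, and $D_k\ge0$ for $k\ge1$ by monotonicity. Finally, lines 4 and 5 together with (2.1) give (3.3) at $k+1$. ∎

### 3.2. Last-Iterate and Weighted Convergence Rates

For $x^*\in\mathrm{zero}(A)$, our Lyapunov function is $\mathcal E(k)=\|z_k-x^*\|^2$.

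**Theorem 3.2.** *Let $\lambda_k\in[0,1]$ be arbitrary. Until Algorithm 1 stops,*
$$\mathcal E(k)-\mathcal E(k-1)=-\lambda_k(2-\lambda_k)\psi_k^2\|a_k\|^2-2\lambda_k\psi_k\langle a_k,x_k-x^*\rangle\le0\tag{3.5}$$
*and*
$$\psi_N^2\|a_N\|^2+\sum_{k=1}^{N-1}\lambda_k(2-\lambda_k)\psi_k^2\|a_k\|^2\le R^2.\tag{3.6}$$
*In particular, for every $N\ge1$,*
$$\tau_N^2\|a_N\|^2+\sum_{k=1}^{N-1}\lambda_k(2-\lambda_k)\tau_k^2\|a_k\|^2\le R^2.\tag{3.7}$$

*Proof.* By the definition of $\psi_k$,
$$\langle a_k,z_{k-1}-x^*\rangle=\psi_k\|a_k\|^2+\langle a_k,x_k-x^*\rangle,$$
and the last term is nonnegative. Expanding $\|z_{k-1}-x^*-\lambda_k\psi_ka_k\|^2$ gives (3.5). The same identity and the Cauchy–Schwarz inequality give $\psi_N^2\|a_N\|^2\le\mathcal E(N-1)$.

Take $x^*$ nearest to $x_0$ and sum (3.5) over $k<N$ to obtain (3.6). Then (3.7) follows from $\psi_k\ge\tau_k$. After a stop, it follows from the sum of (3.5) alone. ∎

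**Corollary 3.3.** *Let $r>1$ and*
$$\lambda_k=\frac{r-1}{k+r-1}.\tag{3.8}$$
*Then (1.3) holds. Moreover, $k^2\|a_k\|^2\to0$, and $\{x_k\}$ converges weakly to a point of $\mathrm{zero}(A)$.*

*Proof.* Here $\tau_k=(k+r-1)/r$ and $\lambda_k(2-\lambda_k)\tau_k^2=(r-1)(2k+r-1)/r^2$, so (3.7) is (1.3). The two limits are proved in Appendix A.1. ∎

**Remark 3.4.** Suppose that line 4 is replaced by $\psi_{k+1}=\tau_{k+1}$, and put $T=2J_A-I$. With (3.8), eliminating $z_k$ gives
$$\tilde x_{k+1}=\tilde x_k+\frac{r+1}{2(k+r)}(T\tilde x_k-\tilde x_k)+\frac{k-1}{k+r}(T\tilde x_k-T\tilde x_{k-1}).$$
Up to an index shift, this is a Fast-KM iteration [4]. Thus (3.8) gives an adaptive version of that method.

**Theorem 3.5.** *Let $A$ be $\mu$-strongly monotone with $\mu>0$, let $\lambda_k$ be given by (3.8), and put $\sigma=\mu/(2+\mu)$. Then*
$$\|a_k\|=O\big(k^{r-1}(1+\sigma)^{-k}\big).$$

*Proof.* Step 1: Bound $D_k$ from below. Write $\Delta x=x_{k+1}-x_k$ and $\Delta a=a_{k+1}-a_k$, where $k\ge1$. By (3.1),
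$$\|\Delta x+\Delta a\|^2=\|v_k-a_k\|^2=\|v_k\|^2+(1-2\varepsilon_k)\|a_k\|^2\ge\|v_k\|^2.$$
Hence $\|a_{k+1}\|=\|v_k-\Delta x\|\le2\|\Delta x\|+\|\Delta a\|$. Also $D_k\ge\mu\|\Delta x\|^2+\varepsilon_k\|\Delta a\|^2$. If $\varepsilon_k>0$, the Cauchy–Schwarz inequality gives $\|a_{k+1}\|^2\le(4/\mu+1/\varepsilon_k)D_k$. Since $\varepsilon_k\le\frac12$, in all cases
$$D_k\ge\sigma\varepsilon_k\|a_{k+1}\|^2.\tag{3.9}$$

Step 2: Show that $\varepsilon_k=\frac12$ for large $k$. Put $u_k=\varphi_k+1-\tau_{k+1}$. By (2.1) and (3.2),
$$u_{k+1}=(1-\lambda_{k+1})\Big(u_k-\varepsilon_k+\frac{t_kD_k}{\|a_{k+1}\|^2}\Big).$$
The first iteration gives $u_1=0$, $t_1=1/r$ and $\tilde x_2=x_1$. Thus $D_1\ge\mu\|a_2\|^2$ and $u_2>0$. As $\varepsilon_k\le u_k/2$, all later $u_k$ are positive.

By (3.9) and $t_k\ge k/r$, we have $u_{k+1}\ge2\min\{1,u_k\}$ for large $k$. So $u_k\ge1$ eventually.

Step 3: Derive the rate. For large $k$ we now have $t_k=2\varphi_k-1$, and (3.2) and (3.9) yield
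$$\psi_{k+1}\ge\varphi_k+\tfrac12+\sigma\big(\varphi_k-\tfrac12\big)\ge(1+\sigma)\frac{k}{k+r-1}\,\psi_k .$$
The claim follows from $\|a_k\|\le R/\psi_k$. ∎

## 4. Optimality of Algorithm 1

For positive numbers $\delta_1,\delta_2,\dots$, define
$$h_k(\delta)=\Big(\frac1{\delta_1}+\dots+\frac1{\delta_k}\Big)^{-1}.$$
We show that a problem with $R^2\le\sum_k\delta_k$ can force $\|a_k\|^2\ge h_k(\delta)$ at all iterations simultaneously.

We use two standard facts from [1, Chapters 20 and 23]. First, every monotone subset of $\mathcal H\times\mathcal H$ is contained in the graph of a maximally monotone operator. Second, every nonexpansive map $\mathcal H\to\mathcal H$ equals $2J_A-I$ for a maximally monotone $A$, and its fixed points are the zeros of $A$.

### 4.1. Deterministic Methods

Let $N\in\mathbb N\cup\{\infty\}$, and let $\delta$ be a positive summable sequence of length $N$. We work in $\mathbb R^N$, read as $\ell^2$ if $N=\infty$. Put $d_i=\sqrt{\delta_i}$ and define a skew-symmetric matrix $K$ by
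$$K_{ii}=0,\qquad K_{ij}=-K_{ji}=d_i/d_j\quad(i>j).$$
Its columns are square summable, and $\langle b,Kb\rangle=0$ for every finitely supported $b$. Let $E_k$ be the space of vectors supported on the first $k$ coordinates, with $E_0=\{0\}$.

**Lemma 4.1.** *Let $1\le k\le N$ be finite. For every $y\in E_{k-1}$ there is $b\in E_k$ such that*
$$b+Kb-d=y,\qquad\|b\|^2\ge h_k(\delta).$$

*Proof.* The first $k$ equations have a unique solution $b\in E_k$, because the identity plus a skew-symmetric matrix is invertible. Since $y_k=0$, equation $k$ reads
$$\sum_{j\le k}b_j/d_j=1.$$
For $i>k$, the left side of equation $i$ is $d_i\big(\sum_{j\le k}b_j/d_j-1\big)=0$, as required. The Cauchy–Schwarz inequality gives $1\le\|b\|^2\sum_{j\le k}1/\delta_j$. ∎

**Theorem 4.2.** *Let $\dim\mathcal H\ge2N$. For every deterministic method and every $x_0$, there is a maximally monotone $A$ with*
$$R^2\le\sum_k\delta_k\qquad\text{and}\qquad\|a_k\|^2\ge h_k(\delta)\ \text{ for all }k\le N .$$

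*Proof.* Translate so that $x_0=0$. We first answer the queries, and then construct an operator consistent with the answers.

When the method submits $\tilde x_k$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to $\tilde x_1,\dots,\tilde x_k$. Let $y^k\in E_{k-1}$ have coordinates $\langle\tilde x_k,e_i\rangle$ for $i<k$, and let $b^k$ be given by Lemma 4.1. Answer
$$x_k=\tilde x_k-\sum_{i\le k}b^k_ie_i .$$
Then $\|a_k\|^2=\|b^k\|^2\ge h_k(\delta)$.

Define the isometry $Vb=\sum_ib_ie_i$ and the set
$$\Gamma=\{(x,Vb)\mid b\text{ is finitely supported},\ V^*x=Kb-d\}.$$
It is monotone, because $\langle V(b-b'),x-x'\rangle=\langle b-b',K(b-b')\rangle=0$ for any two of its elements. Let $A$ be a maximally monotone extension. Since $(-Vd,0)\in\Gamma$, we have $R\le\|d\|$.

Finally, $e_i\perp\tilde x_k$ for all $i\ge k$, so $V^*\tilde x_k=y^k$. Therefore $V^*x_k=y^k-b^k=Kb^k-d$. This says that $(x_k,\tilde x_k-x_k)\in\Gamma$, and hence $x_k=J_A(\tilde x_k)$. ∎

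### 4.2. Randomized Methods

**Theorem 4.3.** *Let $N<\infty$ and $\gamma>0$. Suppose that $\dim\mathcal H$ is infinite, or large enough in terms of $\delta$ and $\gamma$. For every randomized method and every $x_0$, there is a maximally monotone $A$ with $R\le\|d\|+\gamma$ such that, with probability at least $1-\gamma$,*
$$\|a_k\|\ge\sqrt{h_k(\delta)}-\gamma\quad\text{for all }k\le N .$$

*Proof.* Step 1: Construct the operator. Take $x_0=0$. The matrix $U=I-2(I+K)^{-1}$ is orthogonal, and the least singular value $\beta$ of $I-U$ lies in $(0,2]$. Put $Ty=U(y+d)-d$. Since $y-Ty=2(I+K)^{-1}(y+d)$, Lemma 4.1 gives
$$Ty\in E_k,\qquad\|y-Ty\|\ge2\sqrt{h_k(\delta)}\qquad(y\in E_{k-1}).\tag{4.1}$$

For $\eta\in(0,1]$, define $S$ by $(Sy)_i=\operatorname{sign}(y_i)\max\{|y_i|-\eta,0\}$. This map is nonexpansive, and $\|Sy-y\|\le\eta\sqrt N$. Let $P$ be the projection of $\mathcal H$ onto the ball centered at $0$ with radius $L=2(4\|d\|+\sqrt N)/\beta$.

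Choose a uniformly random orthonormal frame $e_1,\dots,e_N$ in a fixed subspace of dimension $n>N$, independently of the seed, and define $V$ as before. The map
$$\widetilde T=V\circ T\circ S\circ V^*\circ P$$
is nonexpansive, so $\widetilde T=2J_A-I$ for a maximally monotone $A$.

Step 2: Locate a zero. The equation $\xi=TS\xi$ is equivalent to
$$\xi=-d+(I-U)^{-1}U(S\xi-\xi).$$
By Brouwer's theorem it has a solution with $\|\xi+d\|\le\eta\sqrt N/\beta$. Then $\|\xi\|\le L$, so $V\xi$ is a fixed point of $\widetilde T$. Thus $R\le\|d\|+\eta\sqrt N/\beta$.

Step 3: Show that, with high probability,
$$SV^*P\tilde x_k\in E_{k-1}\quad\text{for all }k\le N.\tag{4.2}$$
Consider a modified run in which, at query $k$, the coordinates $i\ge k$ of $SV^*P\tilde x_k$ are set to zero before $T$ is applied. By (4.1), the $k$th query of this run depends only on the seed and on $e_1,\dots,e_{k-1}$.

Given these, each $e_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension $n-k+1$. Hence $\mathbb E\langle e_i,P\tilde x_k\rangle^2\le L^2/(n-N)$ in the modified run. By Markov's inequality, all these inner products have absolute value at most $\eta$, except with probability at most $N^2L^2/(\eta^2(n-N))$. When they do, the two runs agree by induction, and (4.2) holds. By Fubini's theorem, the same probability bound holds for some fixed frame.

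Step 4: Bound the residuals on the event (4.2). If $\|\tilde x_k\|\le L$, then (4.1) gives
$$2\|a_k\|\ge\|V^*\tilde x_k-TSV^*\tilde x_k\|\ge2\sqrt{h_k(\delta)}-\eta\sqrt N .$$

Otherwise, write $P\tilde x_k=\theta\tilde x_k$ with $\theta\in(0,1)$, and put $y=V^*\tilde x_k$. We have
$$\beta\|y\|\le\|y-Uy\|\le\|y-\theta Uy\|+(1-\theta)\|y\|\le2\|y-\theta Uy\|.$$
Adding the component orthogonal to the range of $V$ gives $\|\tilde x_k-\theta VUy\|\ge\frac\beta2\|\tilde x_k\|$. Moreover, $\|\widetilde T\tilde x_k-\theta VUy\|\le2\|d\|+\sqrt N$. Therefore
$$2\|a_k\|\ge\tfrac\beta2L-2\|d\|-\sqrt N=2\|d\|\ge2\sqrt{h_k(\delta)}.$$

To finish, choose $\eta$ small and then $n$ large. ∎

### 4.3. Exact Minimax Values

In this subsection $\mathcal H$ is infinite-dimensional. For statements about the first $N$ iterations of deterministic methods, dimension $2N$ is enough.

**Theorem 4.4.** *For nonnegative weights $w_1,w_2,\dots$, the following are equivalent.*

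*(a) Some deterministic or randomized method satisfies $\mathbb E\sum_kw_k\|a_k\|^2\le R^2$ on every problem (1.1).*

*(b) For all $N$ and all $\delta\in(0,\infty)^N$, we have $\sum_{k\le N}w_kh_k(\delta)\le\sum_{k\le N}\delta_k$.*

*(c) The recursion $\tau_1=1$, $\tau_{k+1}=1+\sqrt{\tau_k^2-w_k}$ satisfies $w_k\le\tau_k^2$ at every step.*

*When they hold, Algorithm 1 with $\lambda_k=1-\sqrt{1-w_k/\tau_k^2}$ is a method as in (a).*

*Proof.* (c)⇒(a). With these $\lambda_k$, the recursion in (c) is (2.1), and $w_k=\lambda_k(2-\lambda_k)\tau_k^2$. Apply (3.7) and let $N\to\infty$.

(a)⇒(b). Apply Theorem 4.3 and let $\gamma\to0$.

(b)⇒(c). Suppose that (c) first fails at index $n$. We show by induction on $n$ that (b) fails.

Let $j\le n$ be the first index with $w_j\ge\tau_j^2$. Define positive numbers
$$\delta_1=1,\qquad\delta_{k+1}=\frac{\tau_{k+1}-1}{\tau_k}\,\delta_k\quad(k<j).$$
From $1/h_{k+1}=1/h_k+1/\delta_{k+1}$ we get $h_k(\delta)=\delta_k/\tau_k$ for $k\le j$. For $k<j$ we have $w_k=\tau_k^2-(\tau_{k+1}-1)^2$, and so
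$$w_kh_k(\delta)=\tau_k\delta_k-(\tau_{k+1}-1)\delta_{k+1}.$$
Summing gives
$$\sum_{k<j}w_kh_k(\delta)+\tau_j^2h_j(\delta)=\sum_{k\le j}\delta_k.\tag{4.3}$$

If $j=n$, then $w_j>\tau_j^2$, and (b) fails by (4.3).

If $j<n$, then $w_j=\tau_j^2$ and $\tau_{j+1}=1$. The shifted weights $(w_{j+i})_{i\ge1}$ first fail (c) at index $n-j$. By induction, some finite sequence $\delta'$ violates (b) for the shifted weights, by an amount $\gamma>0$. As $s\downarrow0$, the concatenation $(\delta,s\delta')$ satisfies
$$h_{j+i}(\delta,s\delta')=s\,h_i(\delta')+O(s^2).$$
By (4.3), it violates (b) for the original weights by $s\gamma+O(s^2)$, which is positive for small $s$. ∎

Suppose that $\lambda_1,\dots,\lambda_{N-1}<1$. Then (4.3), with $j=N$, shows that the coefficients of (3.7) give equality in (b) at a positive $\delta$. Increasing any one of them violates (b). **This proves that (1.3) is unimprovable for every $r>1$ and every $N$.**

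The same family of algorithms is optimal for nonlinear criteria. Extend $h_k$ to nonnegative $\delta$ by
$$h_k(\delta)=\min\Big\{\sum_{j\le k}\theta_j^2\delta_j\ \Big|\ \sum_{j\le k}\theta_j=1\Big\}.$$
This function is concave and positively homogeneous. It is also continuous at the boundary, since $0\le h_k(\delta)\le\min_{j\le k}\delta_j$.

**Theorem 4.5.** *Let $F:[0,\infty)^N\to\mathbb R$ be continuous, quasiconcave and nondecreasing in each variable. Then*
$$\inf_{\text{methods}}\ \sup_{R\le1}\ \mathbb E\,F(\|a_1\|^2,\dots,\|a_N\|^2)=\max_{\delta\ge0,\ \sum_k\delta_k\le1}F\big(h_1(\delta),\dots,h_N(\delta)\big).$$
*The infimum is attained by Algorithm 1 with suitable $\lambda_k$.*

*Proof.* Let $m$ be the right side. Apply Theorem 4.3 to positive $\delta$ with $\sum_k\delta_k<1$, and use $F\ge F(0)$ on the exceptional event. By continuity, the left side is at least $m$.

For the converse, consider
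$$\mathcal P=\Big\{s\ge0\ \Big|\ s\le h(\delta)\text{ for some }\delta\ge0\text{ with }\sum_k\delta_k\le1\Big\},\qquad\mathcal U=\{s\ge0\mid F(s)>m\}.$$
These sets are convex and disjoint, and we may assume $\mathcal U\neq\emptyset$. Separate them by a nonzero vector $w$. Since $\mathcal U$ is closed under increasing coordinates, $w\ge0$. Since $\mathcal P$ contains a positive vector, we can normalize $w$ so that $\langle w,\cdot\rangle\le1$ on $\mathcal P$ and $\langle w,\cdot\rangle\ge1$ on $\mathcal U$.

By homogeneity, $w$ extended by zeros satisfies Theorem 4.4(b). The corresponding Algorithm 1 therefore produces a vector $s$ of squared residuals with $\langle w,s\rangle\le1$. If $s\in\mathcal U$, continuity gives $\theta s\in\mathcal U$ for some $\theta\in(0,1)$, contradicting the separation. Hence $F(s)\le m$. ∎

**Corollary 4.6.** *(i) The smallest $C$ for which some method guarantees $\mathbb E\sum_{k\ge1}k\|a_k\|^2\le CR^2$ is $C=2$.*

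*(ii) Let $\ell_N=\sum_{k\le N}1/k$. The minimax value of $\sum_{k\le N}\|a_k\|$ over problems with $R\le1$ lies between $\sqrt{2\ell_N}-\sqrt{2/\ell_N}$ and $\sqrt{2\ell_N}$.*

*Proof.* Inequality (1.3) with $r=2$ gives $\sum_k(2k+1)\|a_k\|^2\le4R^2$. This implies the upper bound in (i), and the Cauchy–Schwarz inequality gives the one in (ii).

For the lower bounds, take $\delta_k=1/(k\ell_N)$ in Theorem 4.5. Then $h_k(\delta)=2/(k(k+1)\ell_N)$, and
$$\sum_{k\le N}kh_k(\delta)\ge\frac{2(\ell_N-1)}{\ell_N}\to2,\qquad\sum_{k\le N}\sqrt{h_k(\delta)}\ge\frac{\sqrt2\,(\ell_N-1)}{\sqrt{\ell_N}}.\qquad∎$$

For $w_k=k/2$, condition (b) is the classical Hardy-type inequality for harmonic means, which goes back to Knopp [13].

**Corollary 4.7.** *Let $\{\rho_k\}$ be positive and nonincreasing.*

*(i) If $\sum_kk\rho_k^2=\infty$, then on every problem Algorithm 1 with (3.8) has $\|a_k\|<\rho_k$ for infinitely many $k$.*

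*(ii) If $\sum_kk\rho_k^2<\infty$, then for every deterministic method there is a problem with $R^2\le\sum_k(2k-1)\rho_k^2$ on which $\|a_k\|\ge\rho_k$ for all $k$.*

*In particular, for every deterministic method and every sequence $\omega_k\to\infty$, there is a problem on which $\limsup_k\omega_kk^2\|a_k\|^2=\infty$.*

*Proof.* Part (i) follows from (1.3). For (ii), put $\delta_k=\sum_{n\ge k}n(\rho_n^2-\rho_{n+1}^2)$. Since $\rho_n\to0$, rearranging nonnegative series gives $\sum_k\delta_k=\sum_k(2k-1)\rho_k^2$. The sequence $\delta$ is nonincreasing and $\delta_k\ge k\rho_k^2$, so $h_k(\delta)\ge\delta_k/k\ge\rho_k^2$. Apply Theorem 4.2 with $N=\infty$.

For the last claim, choose $k_1<k_2<\cdots$ with $\omega_{k_i}\ge4^i$, and use (ii) with $\rho_k^2=\sum_{i:\,k_i\ge k}2^{-i}k_i^{-2}$. ∎

## 5. Conclusions

A scalar recursion decides which weighted residual bounds can be guaranteed for monotone inclusions, and Algorithm 1 attains each of them with suitable parameters. One consequence is (1.3), an exactly optimal form of the last-iterate and summability estimates of [22]. Another is that $\sum_kk\|a_k\|^2<\infty$ is the exact decay threshold on a fixed problem.

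The optimality statements concern one criterion at a time, in sufficiently high dimension. We do not claim that the linear factor in Theorem 3.5 is optimal, and we make no claim about numerical performance.

## Appendix A. The $o(1/k^2)$ Convergence Rate Without Additional Conditions

We use three facts from [1, Lemma 5.31, Proposition 20.38 and Lemma 2.47].

- **(F1)** Suppose that $\{p_k\}$ is bounded below, $q_k,s_k\ge0$, $\sum_k s_k<\infty$ and $p_{k+1}\le p_k-q_k+s_k$. Then $\{p_k\}$ converges and $\sum_k q_k<\infty$.
- **(F2)** If $a_k\in A(x_k)$ and $a_k\to0$, then every weak sequential cluster point of $\{x_k\}$ lies in $\mathrm{zero}(A)$.
- **(F3)** (Opial's lemma.) If $\|z_k-x^*\|$ converges for each $x^*\in\mathrm{zero}(A)$, and all weak sequential cluster points of $\{z_k\}$ lie in $\mathrm{zero}(A)$, then $\{z_k\}$ converges weakly to a point of that set.

### A.1. Algorithm 1

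*Proof of the limits in Corollary 3.3.* Since $\lambda_k\psi_k\ge\lambda_k\tau_k=(r-1)/r$, inequality (3.6) gives $\sum_k\psi_k\|a_k\|^2<\infty$.

Put $M_k=\|z_{k-1}-\tilde x_k\|$ and $y_k=z_k-x_k+(1-2\varepsilon_k)a_k$. The vectors $z_{k-1}-\tilde x_k$ and $y_k$ differ by a multiple of $a_k$. Their inner products with $a_k$ are $(\psi_k-1)\|a_k\|^2$ and $(\varphi_k+1-2\varepsilon_k)\|a_k\|^2$, respectively. As $0\le\varphi_k+1-2\varepsilon_k\le\psi_k+1$, we obtain
$$(\psi_k-1)\|a_k\|\le M_k,\qquad\|y_k\|^2\le M_k^2+4\psi_k\|a_k\|^2 .$$
Also $z_k-\tilde x_{k+1}=\frac{t_k}{t_k+1}y_k$, so
$$M_{k+1}^2\le M_k^2-\frac{M_k^2}{t_k+1}+4\psi_k\|a_k\|^2 .$$
By (F1), $\{M_k\}$ converges and $\sum_kM_k^2/(t_k+1)<\infty$.

Case 1: $M_k\to0$. Since $\psi_k-1\ge(k-1)/r$, we get $k\|a_k\|\to0$. Moreover $z_{k-1}-x_k\to0$, and weak convergence follows from (3.5), (F2) and (F3).

Case 2: $\lim_k M_k>0$. Then $\sum_k1/(t_k+1)<\infty$. Since $t_k+1\le3\psi_k$, also $\sum_k1/\psi_k<\infty$.

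From $\psi_{i+1}\ge\frac{i}{i+r-1}\psi_i$ we get $\psi_k\ge e^{1-r}\psi_j$ for $k/2\le j\le k$. Therefore
$$k\|a_k\|\le\frac{Rk}{\psi_k}\le2Re^{r-1}\sum_{j\ge k/2}\frac1{\psi_j}\to0 .$$
Finally, $\sum_k\|a_k\|\le R\sum_k1/\psi_k<\infty$, the sequence $\{y_k\}$ is bounded, and
$$x_{k+1}-x_k=\frac{y_k}{t_k+1}-(1-2\varepsilon_k)a_k-a_{k+1}.$$
Thus $\{x_k\}$ converges in norm. Its limit is a zero by (F2). ∎

### A.2. The Original ASPPA

In this subsection all sequences are those of ASPPA [22, Algorithm 1]. Put $t_k=\varphi_k/r$ and $\Delta_k=t_{k+1}-t_k$. Then $t_0=0$, $\Delta_k\ge1/r$, and
$$x_{k+1}+a_{k+1}=\frac{t_kx_k+z_k}{t_k+1},\qquad z_{k+1}=z_k-c\Delta_ka_{k+1}.\tag{A.1}$$

For $\alpha\in(0,1)$, we use the following results from [22, Lemma 3.2, Theorem 3.3 and Lemma A.5]. The sequences $\{z_k\}$ and $\{t_k\|a_k\|\}$ are bounded. For each $x^*\in\mathrm{zero}(A)$, the sequence
$$\mathcal E(k)=\frac{t_k(t_k+1)}2\|a_k\|^2+t_k\langle a_k,x_k-z_k\rangle+\frac{r-1}{2c}\|z_k-x^*\|^2$$
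is nonnegative and nonincreasing, and
$$\sum_k\Delta_kt_k\|a_{k+1}\|^2<\infty,\qquad\sum_k\Delta_k\langle a_{k+1},x_{k+1}-x^*\rangle<\infty.\tag{A.2}$$

**Theorem A.1.** *Let $r>1$, $c\in(0,r-1)$ and $\alpha\in(0,1)$. Then ASPPA satisfies $k^2\|a_k\|^2\to0$, and $\{x_k\}$ converges weakly to a point of $\mathrm{zero}(A)$.*

*Proof.* Step 1: Obtain a further summability estimate. Put $m_k=\|z_k-x_k\|$ and $G_k=m_k^2-\|z_k-x^*\|^2$. The sequence $\{G_k\}$ is bounded below. By (A.1) and convexity,
$$\|z_k-x_{k+1}\|^2\le\frac{t_k}{t_k+1}m_k^2+(t_k+1)\|a_{k+1}\|^2.$$
Since $\|z-x_{k+1}\|^2-\|z-x^*\|^2$ is affine in $z$, it follows that
$$G_{k+1}\le G_k-\frac{m_k^2}{t_k+1}+(t_k+1)\|a_{k+1}\|^2+2c\Delta_k\langle a_{k+1},x_{k+1}-x^*\rangle .$$
By (A.2) and (F1),
$$\sum_k\Big(\frac{m_k^2}{t_k+1}+k\|a_k\|^2\Big)<\infty.\tag{A.3}$$

Step 2: Prove the rate. Suppose that $k\|a_k\|$ is bounded away from zero on an infinite set of indices. All limits in this step are taken along that set. On it, $t_k\le Lk$ for some constant $L$.

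Averaging the terms of (A.3) over $k/2\le j<k$, we find $j=j(k)$ in this range with $m_j\to0$ and $t_j\|a_j\|\to0$. Since $t_k/t_j\le2Lr$, the Cauchy–Schwarz inequality gives
$$\sum_{i=j}^{k-1}\Delta_i\|a_{i+1}\|\le\Big(\frac{t_k}{t_j}\Big)^{1/2}\Big(\sum_{i\ge j}\Delta_it_i\|a_{i+1}\|^2\Big)^{1/2}\to0 .$$
Hence $z_k-z_j\to0$. Also $m_k\to0$, because (A.1) gives $m_{i+1}\le m_i+(r+c)\Delta_i\|a_{i+1}\|$.

Now $\mathcal E(k)\le\mathcal E(j)$ yields
$$\tfrac12t_k^2\|a_k\|^2\le t_k\|a_k\|m_k+o(1)\to0.$$
As $t_k\ge k/r$, this is a contradiction.

Step 3: Prove weak convergence. We compare the Lyapunov functions of two solutions, as was done for Nesterov's method in [3, 10]. The sequence $\{x_k\}$ is bounded, since $\|x_{k+1}-x^*\|\le\max\{\|x_k-x^*\|,\|z_k-x^*\|\}$.

Let $x'$ and $x''$ be weak cluster points, and put $p=x'-x''$. Both points are zeros by (F2). Subtracting their Lyapunov functions shows that $\langle z_k,p\rangle$ converges, and (A.2) for both points gives $\sum_k|\langle a_k,p\rangle|<\infty$. With $\theta_k=1/(t_k+1)$,
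$$\langle x_{k+1},p\rangle=(1-\theta_k)\langle x_k,p\rangle+\theta_k\langle z_k,p\rangle-\langle a_{k+1},p\rangle .$$
If $\sum_k\theta_k<\infty$, the increments of $\langle x_k,p\rangle$ are absolutely summable. Otherwise, unrolling the recursion shows that $\langle x_k,p\rangle\to\lim_k\langle z_k,p\rangle$. In either case $\langle x_k,p\rangle$ converges. Thus $\langle x',p\rangle=\langle x'',p\rangle$, and $p=0$. ∎

## References

1. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
2. R. I. Boţ, E. Chenchene and J. M. Fadili, *Fast Krasnoselskii–Mann method with overrelaxation and preconditioners*, arXiv:2411.18574.
3. R. I. Boţ, J. Fadili and D.-K. Nguyen, *The iterates of Nesterov's accelerated algorithm converge in the critical regimes*, preprint, 2025.
4. R. I. Boţ and D.-K. Nguyen, *Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$*, SIAM J. Numer. Anal. 61 (2023).
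5. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184 (2020).
6. A. Greenbaum, V. Pták and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl. 17 (1996).
7. A. Greenbaum and Z. Strakoš, *Matrices that generate the same Krylov residual spaces*, in Recent Advances in Iterative Methods, Springer, 1994.
8. G. Gu and J. Yang, *Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems*, arXiv:1904.05495.
9. S. He, H.-K. Xu, Q.-L. Dong and N. Mei, *Convergence analysis of the Halpern iteration with adaptive anchoring parameters*, Math. Comp. 93 (2024).
10. U. Jang and E. K. Ryu, *Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof*, preprint, 2025.
11. Z. Jia, Y. Shehu and Y. Yao, *Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding*, arXiv:2607.24643.
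12. D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program. 190 (2021).
13. K. Knopp, *Über Reihen mit positiven Gliedern*, J. London Math. Soc. 3 (1928).
14. F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. 15 (2021).
15. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
16. J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, ICML, 2022.
17. M. V. Solodov and B. F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal. 6 (1999).
18. J. J. Suh, J. Park and E. K. Ryu, *Continuous-time analysis of anchor acceleration*, NeurIPS, 2023.
19. B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.
20. T. Yoon, E. K. Ryu and B. Grimmer, *H-invariance theory: a complete characterization of minimax optimal fixed-point algorithms*, arXiv:2511.14915.
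21. Y.-X. Yuan and Y. Zhang, *Symplectic discretization approach for developing new proximal point algorithm*, arXiv:2308.03986.
22. Y. Zhang, *An adaptive symplectic proximal point algorithm: faster convergence and improved numerical performance*, arXiv:2610.02963.
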